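\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\ME}{\mbox{\it ME}}

\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newtheorem{proposition}{\bf Proposition}

\title{On the energy barriers of spherical spin glasses\\ with full replica symmetry breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the largest energy barriers near the maximum of the spherical mixed even $p$-spin model. We assume that there is no external field and that $1/\sqrt{\xi''}$ is finite with negative second derivative on $[0,1]$, so that the model has full replica symmetry breaking. For small fixed $\eta$ and large $N$, any two configurations with energy within $\eta N$ of the maximum are joined by a path that loses at most $C\eta^{4/5}N$. The exponent is sharp: exponentially many local maxima in this window are surrounded by barriers of height at least $c\eta^{4/5}N$. We also show that, for small fixed $D$, the barrier between the two ground states exceeds $DN$ with probability $\exp(-\Theta(D^{5/4})N)$.
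\end{abstract}

\section{Introduction and main results}

This paper is about the passes between the highest peaks of a smooth Gaussian function on a sphere of large dimension. We ask two questions. If two points are almost as high as the global maximum, how far down must a path between them go? How likely is it that the global maximum is itself cut off by a deep valley?

Our functions are the Hamiltonians of spherical spin glasses, for which the answers depend on the type of replica symmetry breaking. Auffinger and Chen \cite{AC} identified a class of models with one-step replica symmetry breaking (1RSB) whose highest peaks are separated by barriers of order $N$. For models with full replica symmetry breaking (FRSB), they showed that a whole interval of distances occurs among the near maxima. They also recorded the prediction, attributed there to \cite{CK}, that the barriers between high local maxima of these models are smaller than any power of $N$. We find the order of the largest such barrier as a function of the height of the peaks.

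Let $S_N=\{\sigma\in\mathbb R^N:\sum_i\sigma_i^2=N\}$. The Hamiltonian of the mixed even $p$-spin model without external field is
$$
H_N(\sigma)=\sum_{p\in2\mathbb N}\frac{c_p^{1/2}}{N^{(p-1)/2}}\sum_{1\le i_1,\ldots,i_p\le N}g_{i_1,\ldots,i_p}\sigma_{i_1}\cdots\sigma_{i_p},
$$
with independent standard Gaussian coefficients, $c_p\ge0$ and $\sum_p2^pc_p<\infty$. Its covariance is $N\xi(\sigma\cdot\sigma'/N)$, where $\xi(s)=\sum_pc_ps^p$. We write $\chi=1/\sqrt{\xi''}$ and assume throughout that
\begin{equation}\label{A}
c_2>0\quad\mbox{and}\quad\chi''<0\ \mbox{on}\ [0,1].
\end{equation}
This is the strict form of the concavity condition in \cite[Theorem 4]{AC}. It forces $c_4>0$, and it holds for example when $\xi(s)=(1-a)s^2+as^4$ and $0<a<1/13$. By Chen-Sen \cite[Proposition 2]{CS} (see also \cite{JT}), the limiting maximum energy is
$$
\ME:=\lim_{N\to\infty}\max_{S_N}\frac{H_N}N=\int_0^1\frac{dq}{\chi(q)},
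$$
and the Parisi measure at zero temperature has density $-\chi''$ on $[0,1)$.

As in \cite{AC}, we consider the sets of near maxima
$$
\mathcal L(\eta)=\bigl\{\sigma\in S_N:H_N(\sigma)>N(\ME-\eta)\bigr\}
$$
and the barriers
$$
B_N(\sigma,\sigma')=\inf_\pi\max_{0\le t\le1}\max\bigl(|H_N(\sigma)-H_N(\pi(t))|,\,|H_N(\sigma')-H_N(\pi(t))|\bigr),
$$
where $\pi$ runs over the continuous paths in $S_N$ from $\sigma$ to $\sigma'$. We say that an event has {\it overwhelming probability} if it has probability at least $1-Ke^{-N/K}$ for some $K$ independent of $N$.

\subsection{Two scaling laws}

\subsubsection{Barriers between near maxima}

Our first theorem locates the level at which $\mathcal L(\eta)$ becomes connected.

\begin{theorem}\label{thm1}
Assume \eqref{A}. There exist $c,C,\eta_0>0$, depending only on $\xi$, such that for each fixed $\eta\in(0,\eta_0)$ the following hold with overwhelming probability.
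\begin{itemize}
\item[$(i)$] Any two points of $\mathcal L(\eta)$ are joined by a path in $\mathcal L(C\eta^{4/5})$.
\item[$(ii)$] The set $\mathcal L(\eta)$ meets at least $e^{c\eta N}$ connected components of $\mathcal L(c\eta^{4/5})$ that have diameter at most $\sqrt N/5$.
\end{itemize}
\end{theorem}

The highest point $\sigma$ of a component in $(ii)$ is a local maximum, and $-\sigma$ lies in a different component. After adjusting the constants we obtain the following.

\begin{corollary}\label{cor1}
Assume \eqref{A}. For each fixed $\eta\in(0,\eta_0)$, with overwhelming probability,
$$
c\,\eta^{4/5}N\le\sup_{\sigma,\sigma'\in\mathcal L(\eta)}B_N(\sigma,\sigma')\le C\eta^{4/5}N.
$$
The lower bound holds for a pair of local maxima of equal energy.
\end{corollary}

Thus the barrier per spin vanishes as $\eta\downarrow0$, but it is much larger than the width $\eta$ of the energy window. In particular, the prediction recalled above fails if it is read as a statement about all local maxima in $\mathcal L(\eta)$, however small the fixed number $\eta$ is.

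\subsubsection{The barrier between the ground states}

Since $H_N$ is even, it has two global maximizers $\pm\sigma^*$. The second theorem gives the tail of the barrier between them.

\begin{theorem}\label{thm2}
Assume \eqref{A}. There exist $c,C,D_0>0$, depending only on $\xi$, such that for each fixed $D\in(0,D_0)$ and all large $N$,
$$
\exp\bigl(-CD^{5/4}N\bigr)\le\p\bigl(B_N(\sigma^*,-\sigma^*)\ge DN\bigr)\le\exp\bigl(-cD^{5/4}N\bigr).
$$
\end{theorem}

\begin{remark}\rm
The exponent $4/5$ lies between two known behaviors. For $\xi(s)=s^2$, the set $\mathcal L(\eta)$ is itself connected. For the 1RSB models of \cite{AC}, the barrier per spin stays bounded away from zero as $\eta\downarrow0$. Ben Arous-Subag-Zeitouni \cite{BSZ} showed that the near maxima of models close to a pure one lie in small separated wells, and Sellke \cite{Se1} proved this for all even models without FRSB behavior at overlap $1$. In the remaining case he showed that all near maxima are marginally stable. Theorem \ref{thm1}$(ii)$ shows that deep wells occur in spite of this. For replica computations on the neighborhoods of critical points in mixed models, see \cite{KD}. We are not aware of an earlier prediction of the exponents $4/5$ and $5/4$ for these barriers.
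\end{remark}

\begin{remark}\rm
For the Sherrington-Kirkpatrick model with Ising spins, Sellke \cite{Se2} used gapped configurations to prove exponentially slow mixing at low temperature. The preprints \cite{O1,O2} bound the relaxation time from a typical equilibrium state between two stretched exponentials. Typical barriers in that model are often predicted to be of order $N^{1/3}$; see \cite{AM}. In the present paper $\eta$ and $D$ are fixed as $N\to\infty$. Theorem \ref{thm2} implies that $B_N(\sigma^*,-\sigma^*)$ is typically $o(N)$, but we do not determine its typical order.
\end{remark}

\subsection{Ideas of the proof}

Subag \cite{Su1,Su2} showed that in FRSB models some near maxima can be reached from the origin by a path with orthogonal increments that is nearly optimal at every radius. We need to treat all near maxima, so we go in the opposite direction. Starting from a high point of the sphere, we construct a chain of ancestors by successive maximization on smaller spheres. Let $d(q)\ge0$ be the energy deficit of the ancestor at squared radius $q$. A first moment computation shows, roughly, that every point of $\mathcal L(\eta)$ satisfies
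$$
\int_0^1d(q)\,dq+\int_0^1d''(q)^2\,dq\le C\eta.
$$
A dip of depth $D$ and width $L$ contributes $DL+D^2/L^3$ to the left side, so $D\le C\eta^{4/5}$, with equality of orders when $L=\eta^{1/5}$. We join two chains at the origin and push the resulting path out to the sphere by a continuous version of the Hessian ascent of \cite{Su1}.

For the lower bounds we dig a well around the ground state. We find a subspace of dimension $1/L$, generated by the Lanczos algorithm for the Hessian, on which every high path leaving the ground state must acquire a squared projection of order $L$. Subtracting $L^3$ times this squared projection from the energy creates a barrier of order $L^4N$, at a cost $e^{-CL^5N}$ in probability. Chaos in disorder then turns this rare event for the ground state into a typical event in $\mathcal L(CL^5)$.

Several ingredients have precedents. Our first moment is of Kac-Rice type \cite{ABC}. Dembo-Subag \cite{DS} developed a multi-level Kac-Rice formula for chains built outward from the origin, and used it to describe the landscape around a Gibbs sample in models with finitely many levels. Huang-Sellke \cite{HS} bounded the landscape around a conditioned critical point slice by slice. The summation by parts in \eqref{abel} is familiar from generalized random energy models \cite{BK}, and conditioning on the iterates of an algorithm goes back to Bolthausen \cite{Bo}. Correlated copies of the disorder were used to produce many near maxima in \cite{CHL,AC}.

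\section{Crisanti-Sommers bound and regularity of the Hamiltonian}

We rescale to the unit sphere $\Sp$ and the closed unit ball $\Ba$ of $\mathbb R^N$. For $|x|^2<2$, set
$$
H(x)=\frac{H_N(\sqrt Nx)}N,\qquad F(x)=H(x)-\int_0^{|x|^2}\frac{dq}{\chi(q)},\qquad F^*=\max_{\Ba}F.
$$
Then $\e H(x)H(y)=\xi(x\cdot y)/N$, $F=H-\ME$ on $\Sp$, and $F^*\ge F(0)=0$.

The constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\xi$. We use an auxiliary parameter $\tau>0$. The symbol $o(1)$ denotes an error bounded by a deterministic number that tends to zero as $N\to\infty$ and then $\tau\downarrow0$, with all other parameters fixed. All statements are understood for $\tau$ small enough and then $N$ large enough.

We need the upper bound in the Crisanti-Sommers formula at zero temperature. The following is a rescaled form of \cite[Theorem 1]{CS}; see \cite[Proposition 1.1]{Se1} for the statement with a random linear term.

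\begin{theorem}[Crisanti-Sommers bound]\label{CSB}
Let $\zeta(t)=\sum_{p\ge1}a_pt^p$ have nonnegative coefficients and radius of convergence larger than $a>0$. For fixed $m$, let $Z$ be the centered Gaussian field on $\{x\in\mathbb R^{N-m}:|x|^2=a\}$ with covariance $\zeta(x\cdot y)/N$. For any positive, concave, nonincreasing function $f$ on $[0,a]$,
$$
\lim_{N\to\infty}\e\max Z\le\frac12\Bigl(\zeta'(0)f(0)+\int_0^a\Bigl(\zeta''f+\frac1f\Bigr)\Bigr).
$$
\end{theorem}

Fix $q_+\in(1,2)$ such that $\chi$ is concave on $[0,q_+]$. Let $\mathcal R$ be the event on which the following two statements hold.
\begin{itemize}
\item[(R1)] The derivatives of $H$ of order at most three have operator norm at most $C$ on $\{|x|^2\le q_+\}$.
\item[(R2)] For every $x\in\Ba$, the empirical spectral measure of $\chi(|x|^2)\nabla^2H(x)$ is within bounded-Lipschitz distance $\tau$ of the semicircle law on $[-2,2]$.
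\end{itemize}

\begin{lemma}\label{reg}
We have $\p(\mathcal R)\ge1-e^{-N}$. Moreover, with overwhelming probability,
\begin{equation}\label{grad}
F(x)\le\tau\quad\mbox{and}\quad|\nabla F(x)|^2\le C\bigl(\tau-F(x)\bigr),\qquad\forall x\in\Ba.
\end{equation}
\end{lemma}

\begin{proof}
The bound (R1) is \cite[Lemma 11]{Su1} after rescaling. By Gaussian concentration, it fails with probability at most $e^{-2N}$ when $C$ is large. For fixed $x$, the Hessian restricted to $x^\perp$ is a multiple of a GOE matrix, whose spectral measure concentrates at speed $N^2$ \cite{BG}. A net of exponential size and (R1) then give (R2), as in \cite[Lemma 3]{Su1}.

Theorem \ref{CSB} with $f=\chi$ gives $\lim\e\max_{|x|^2=q}F\le0$ for $q\le q_+$. By concentration, a finite net of radii and (R1), we have $F\le\tau$ on $\{|x|^2\le q_+\}$ with overwhelming probability. The gradient bound follows by evaluating $F$ at $x+c\nabla F(x)$.
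\end{proof}

The next lemma allows us to look for paths in the ball.

\begin{lemma}\label{lift}
On $\mathcal R$, for every path $\pi$ in $\Ba$ there is a path $\pi'$ in $\Sp$ such that $\min F\circ\pi'\ge\min F\circ\pi-o(1)$ and $\pi'(t)=\pi(t)$ whenever $\pi(t)\in\Sp$. In particular, $\max_{\Sp}F\ge F^*-o(1)$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and a large integer $M$. After a small perturbation, $\pi$ avoids the origin. We first construct a continuous unit vector $e(t)\perp\pi(t)$ with
$$
|e\cdot\nabla H(\pi)|\le\frac1M,\qquad e\cdot\nabla^2H(\pi)e\ge\frac2{\chi(|\pi|^2)}-\epsilon.
$$
By (R2), at each $x$ there is a five-dimensional subspace on which $\nabla^2H(x)\ge2/\chi(|x|^2)-\epsilon/2$. Take a partition $(t_i)$ of $[0,1]$. In the subspace at $\pi(t_i)$, choose a unit vector $e_i$ orthogonal to $\pi(t_i)$, $\nabla H(\pi(t_i))$, $e_{i-1}$ and $\nabla^2H(\pi(t_i))e_{i-1}$. On $[t_{i-1},t_i]$, rotate $e_{i-1}$ into $e_i$, project onto $\pi(t)^\perp$ and normalize. By uniform continuity, this has the required properties when the partition is fine enough.

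Suppose that $|\pi|^2\ge(j-1)/M$ everywhere. Replace $\pi$ by $\pi+(j/M-|\pi|^2)_+^{1/2}e$. The new path satisfies $|\pi|^2\ge j/M$, and by Taylor's formula $F$ decreases by at most $\epsilon/(2M)+CM^{-3/2}$. Repeating this for $j=1,\ldots,M$ costs at most $\epsilon$ in total.
\end{proof}

\section{Bounds for chains of maximizers}

In this section we bound the law of the Hamiltonian, seen from a chain of maximizers, by an explicit Gaussian law. Both halves of our main theorems rest on this bound.

\subsection{Admissible frames and the planted measure}

Fix $0=q_0<q_1<\cdots<q_k=1$ and set
$$
\delta_j=q_j-q_{j-1},\quad\chi_j=\chi(q_j),\quad\gamma_j=\frac{\chi_{j-1}-\chi_j}{\delta_j},\quad J_j=\int_{q_{j-1}}^{q_j}\frac1\chi,\quad A_j=\int_{q_{j-1}}^{q_j}\frac1{\chi^2}.
$$
By concavity, $0\le\gamma_1\le\cdots\le\gamma_k\le C$. Let $\ell_j$ be the affine function that agrees with $\chi$ at $q_{j-1}$ and $q_j$. On $[q_{j-1},q_j]$ we have $\chi-\ell_j=O(\delta_j^2)$ and $\int\ell_j^{-2}=\delta_j/(\chi_{j-1}\chi_j)$. Hence
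$$
\varepsilon_j:=\frac{\chi_{j-1}\chi_jA_j}{\delta_j}-1=O(\delta_j^2),\qquad\theta_j:=\frac2{2+\varepsilon_j}=1+O(\delta_j^2).
$$

Fix also an integer $n\ge0$. A {\it frame} is a tuple $\omega=(x_1,\ldots,x_k;u_1,\ldots,u_n)$ such that, with $x_0=0$ and $v_j=x_j-x_{j-1}$, the vectors $v_j/\sqrt{\delta_j}$ and $u_i$ are orthonormal. Let $V$ be their span, $\Pi$ the projection onto $V^\perp$, and $d\omega$ the rotation invariant probability measure on frames.

The vectors $u_i$ are needed only in Section \ref{sec5}. When $n\ge1$, we assume that $L:=\delta_k$ is small and define
$$
b_1=\frac1\beta\Bigl(\nabla^2H(x_k)v_k-\frac{L\xi''(1)}{A_k}\bigl(\nabla H(x_k)-\nabla H(x_{k-1})\bigr)\Bigr),\qquad b_{i+1}=\chi(1)\nabla^2H(x_k)u_i,
$$
where $\beta>0$ is given by
\begin{equation}\label{beta}
\beta^2=L\Bigl(L\xi'''(1)+\xi''(1)-\frac{L\xi''(1)^2}{A_k}\Bigr)=\frac{\xi'''(1)}2L^2+O(L^3).
\end{equation}

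List the entries of a frame in the order
\begin{equation}\label{order}
x_k,\ x_{k-1},\ u_1,\ldots,u_n,\ x_{k-2},\ldots,x_1.
\end{equation}
Given the earlier entries, each entry ranges over a round sphere. Attach to each position in the list an independent Gaussian vector $g$ with covariance $I/N$. We call a frame {\it admissible} if each $x_j$ is a local maximum of $H(x)+\tau g\cdot x$ on its sphere and each $u_i$ is a local maximum of $b_i\cdot u+\tau g\cdot u$ on its sphere. From now on $\mathcal R$ also requires that all these vectors satisfy $|g|\le2$, so that $\p(\mathcal R)\ge1-e^{-N/2}$. Define a measure on pairs $(H,\omega)$ by
$$
\M(A)=\e\bigl[1_{\mathcal R}\,\#\{\omega\mbox{ admissible}:(H,\omega)\in A\}\bigr].
$$

Given a frame, introduce the linear functionals
$$
\Lambda_j(f)=\frac{v_j}{\delta_j}\cdot\bigl(\chi_j\nabla f(x_j)-\chi_{j-1}\nabla f(x_{j-1})\bigr)+\gamma_j\bigl(f(x_j)-f(x_{j-1})\bigr).
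$$
They vanish on affine functions, so $|\Lambda_j(F)|\le C$ on $\mathcal R$. The {\it planted measure} $\Q_\omega$ is the law of $H$ whose density with respect to $\p$ is proportional to
\begin{equation}\label{Q}
\exp N\Bigl(\sum_j\theta_j\Lambda_j(H)+\sum_iu_i\cdot b_i\Bigr)\cdot\exp\Bigl(-\frac N{2\tau^2}\Bigl(\sum_j|\Pi\nabla H(x_j)|^2+\sum_i|\Pi b_i|^2\Bigr)\Bigr).
\end{equation}
Finally, put $d_j=F^*-F(x_j)\ge0$ and
\begin{equation}\label{abel}
\mathcal E:=\sum_{j=1}^k\gamma_j\bigl(F(x_j)-F(x_{j-1})\bigr)=\gamma_1F^*+\sum_{j=1}^{k-1}(\gamma_{j+1}-\gamma_j)d_j-\gamma_kd_k.
\end{equation}

\begin{proposition}\label{dom}
As measures on pairs $(H,\omega)$,
$$
\M(dH,d\omega)\le\exp N\Bigl(-\mathcal E+C\sum_j\bigl(\delta_j^5+\delta_j^2|\Lambda_j(F)|\bigr)+o(1)\Bigr)\,\Q_\omega(dH)\,d\omega.
$$
\end{proposition}

To describe $\Q_\omega$, we attach to $y\in\Ba$ the coordinates
$$
y_j=\frac{y\cdot v_j}{\sqrt{\delta_j}},\qquad w_i=y\cdot u_i,\qquad r_j=y\cdot x_j,
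$$
and the functions
\begin{gather*}
\phi_j=\frac{\xi'(r_j)-\xi'(r_{j-1})}{\sqrt{A_j}},\qquad\psi_{i+1}=\chi(1)\xi''(r_k)w_i,\\
\psi_1=\frac1\beta\Bigl(\xi''(r_k)(r_k-r_{k-1})-\frac{L\xi''(1)}{A_k}\bigl(\xi'(r_k)-\xi'(r_{k-1})\bigr)\Bigr).
\end{gather*}
A {\it slice} is the set of points of $\Sp$ with a given projection onto $V$. All these quantities are constant on slices, as is $\rho:=\sum_jy_j^2+\sum_iw_i^2$.

\begin{lemma}\label{planted}
Under $\Q_\omega$, the field $H$ is Gaussian, its covariance is dominated by its covariance under $\p$, and its mean $\mu$ depends only on the projection onto $V$. The restriction of $H-\mu$ to $V$ has the law of the restriction of $H$ under $\p$. Furthermore,
\begin{itemize}
\item[$(i)$] $\nabla\mu(x_j)=2x_j/\chi_j$ and $\mu(x_j)-\mu(x_{j-1})=J_j+O(\delta_j^3)$, and $\mu$ vanishes at $0$ and on each line $\mathbb Ru_i$;
\item[$(ii)$] $\mu(y)=\sum_jy_j\phi_j+\sum_iw_i\psi_i+O\bigl(\sum_j(\delta_j^2y_j^2+\delta_j^{3/2}|y_j|^3)\bigr)$ on $\Ba$;
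\item[$(iii)$] the expected maximum of $H-\mu$ over a fixed slice is at most
$$
\frac{\chi(\rho)}2\Bigl(\xi'(\rho)-\sum_j\phi_j^2-\sum_i\psi_i^2\Bigr)+\int_\rho^1\frac1\chi+o(1).
$$
\end{itemize}
\end{lemma}

\subsection{Proof of Lemma \ref{planted} and Proposition \ref{dom}}

\begin{proof}[\bf Proof of Lemma \ref{planted}]
For $y\in V$ and $y'\perp V$, write
\begin{equation}\label{split}
H(y+y')=H(y)+\Pi\nabla H(y)\cdot y'+H_{\ge2}(y,y').
\end{equation}
Under $\p$, the three fields on the right are independent, because they involve monomials of different degrees in $y'$. The coordinates of $\Pi\nabla H$ are independent fields on $V$ with covariance $\xi'(x\cdot y)/N$. The first factor of \eqref{Q} shifts the mean of the first field, and the second factor reduces the covariance of the second field. This proves the opening assertions.

Consider the vectors
\begin{equation}\label{vectors}
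A_j^{-1/2}\,\Pi\bigl(\nabla H(x_j)-\nabla H(x_{j-1})\bigr),\qquad\Pi b_i.
\end{equation}
Their coordinatewise covariances with $\Pi\nabla H(y)$ are $\phi_j(y)/N$ and $\psi_i(y)/N$. We have
$$
\phi_j(x_l)=\sqrt{A_j}\,1_{\{l\ge j\}},\quad\psi_i(x_l)=0,\quad v_k\cdot\nabla\psi_i(x_k)=\beta1_{\{i=1\}},\quad\chi(1)u_l\cdot\nabla\psi_i(x_k)=1_{\{i=l+1\}}.
$$
So under $\p$ the vectors \eqref{vectors} are independent, with covariance $\Pi/N$. As $\tau\downarrow0$, the second factor of \eqref{Q} conditions them to vanish. Under $\Q_\omega$, each coordinate of $\Pi\nabla H(y)$ therefore has variance $\nu/N$, where $\nu=\xi'(\rho)-\sum_j\phi_j^2-\sum_i\psi_i^2+o(1)$. Now $(iii)$ follows from \eqref{split} and Theorem \ref{CSB} with
$$
\zeta(t)=\xi(\rho+t)-\xi(\rho)-\xi'(\rho)t+\nu t,\qquad f(t)=\chi(\rho+t),\qquad a=1-\rho.
$$

Next, $N\e[(u_i\cdot b_i)H(y)]=w_i\psi_i$. With $s_j=r_j-r_{j-1}$,
$$
m_j(y):=N\e[\Lambda_j(H)H(y)]=\frac{\chi_j}{\delta_j}s_j\bigl(\xi'(r_j)-\xi'(r_{j-1})\bigr)+\gamma_j\bigl(\xi(r_j)-\xi(r_{j-1})-\xi'(r_{j-1})s_j\bigr).
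$$
Thus $\mu=\sum_j\theta_jm_j+\sum_iw_i\psi_i$. The terms $w_i\psi_i$ and their gradients vanish at every $x_l$. The same is true of $m_j$ at $x_l$ for $l<j$. For $l\ge j$, differentiating in the variables $(r_{j-1},s_j)$ gives
$$
m_j(x_l)=I_j:=\int_{q_{j-1}}^{q_j}\frac{\ell_j}{\chi^2},\qquad\nabla m_j(x_l)=(2+\varepsilon_j)\Bigl(\frac{x_j}{\chi_j}-\frac{x_{j-1}}{\chi_{j-1}}\Bigr).
$$
Since $\theta_jI_j=J_j+O(\delta_j^3)$, this yields $(i)$. The same formulas show that under $\p$ the variables $\Lambda_j(H)$ and $u_i\cdot b_i$ are independent, with
\begin{equation}\label{var}
N\,{\rm Var}\,\Lambda_j(H)=\Lambda_j(m_j)=2+\varepsilon_j+\gamma_jI_j,\qquad N\,{\rm Var}(u_i\cdot b_i)=1.
\end{equation}
Finally, the trapezoid rule for $\xi(r_j)-\xi(r_{j-1})$ gives
$$
\theta_jm_j=\frac{2\sqrt{1+\varepsilon_j}}{2+\varepsilon_j}\cdot\frac{\chi_{j-1}+\chi_j}{2\sqrt{\chi_{j-1}\chi_j}}\;y_j\phi_j+O(|s_j|^3).
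$$
The coefficient is $1+O(\delta_j^2)$ and $|\phi_j|\le C|y_j|$, which proves $(ii)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{dom}]
{\bf Step 1:} We begin with a single entry. Let $\Sigma$ be the sphere with center $o$ and squared radius $a$ in an affine space $o+E$, where $E$ has bounded codimension, and let $f$ be smooth. A critical point $x$ of $f(x)+\tau g\cdot x$ on $\Sigma$ satisfies
$$
\tau P_Eg=\lambda(x-o)-P_E\nabla f(x)=:G(x,\lambda)
$$
for some $\lambda\in\mathbb R$. Let $W$ be the compression of $\nabla^2f(x)$ to the tangent space of $\Sigma$. At a local maximum, $\lambda-W$ is positive semidefinite. The Jacobian of $G$ is $\sqrt a\,|\det(\lambda-W)|$. By the area formula, the intensity of local maxima with respect to surface measure is
\begin{equation}\label{area}
\sqrt a\int\varphi\bigl(G(x,\lambda)\bigr)\det(\lambda-W)\,1\bigl\{x\mbox{ is a local maximum of }y\mapsto f(y)+G(x,\lambda)\cdot y\bigr\}\,d\lambda,
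\end{equation}
where $\varphi$ is the density of $\tau P_Eg$. The same formula holds for global maxima.

The condition $|g|\le2$ restricts $\lambda$ to lie within $o(1)$ of $(x-o)\cdot\nabla f(x)/a$. The area of $\Sigma$ is $(2\pi ea/N)^{N/2}e^{o(N)}$. For an entry of a frame, the tangent space contains $V^\perp$, so $|G|\ge|\Pi\nabla f(x)|$. Hence, on $\{|g|\le2\}$, the intensity with respect to the uniform probability measure on $\Sigma$ is at most
\begin{equation}\label{onestep}
\exp N\Bigl(\frac12\log\frac{ea}{\tau^2}-\frac{|\Pi\nabla f(x)|^2}{2\tau^2}+o(1)\Bigr)\sup_\lambda\det(\lambda-W),
\end{equation}
where the supremum is over the allowed $\lambda$ with $\lambda-W\ge0$.

{\bf Step 2:} We apply this to each entry. For $u_i$, we have $a=1$, $W=0$ and $\lambda=u_i\cdot b_i+o(1)$, and we use $\log\lambda\le\lambda-1$.

For $x_k$, the sphere is $\Sp$. For $x_j$ with $j<k$, it has center $q_jx_{j+1}/q_{j+1}$ and squared radius $q_j\delta_{j+1}/q_{j+1}$. The product of these squared radii is $\prod_j\delta_j$. For $i\le j$, the vector $v_i/\delta_i-v_j/\delta_j$ is tangent to the sphere at $x_j$. So on $\mathcal R$ an admissible frame satisfies
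\begin{equation}\label{radial}
\frac{v_i\cdot\nabla H(x_j)}{\delta_i}=\frac{v_j\cdot\nabla H(x_j)}{\delta_j}+o(1),\qquad i\le j.
\end{equation}
Consequently, the multiplier at $x_j$ is
$$
\lambda_j=\Bigl(\frac{x_j}{q_j}-\frac{v_{j+1}}{\delta_{j+1}}\Bigr)\cdot\nabla H(x_j)+o(1)=\Bigl(\frac{v_j}{\delta_j}-\frac{v_{j+1}}{\delta_{j+1}}\Bigr)\cdot\nabla H(x_j)+o(1),
$$
where the term with $v_{j+1}$ is absent when $j=k$. Since $\nabla H(0)=0$,
$$
\sum_j\chi_j\lambda_j=\sum_j\bigl(\Lambda_j(H)-\gamma_jJ_j\bigr)-\mathcal E+o(1).
$$
By (R2) and interlacing, $\chi_j\lambda_j\ge2-o(1)$. The logarithmic potential of the semicircle law is concave on $[2,\infty)$, with value $1/2$ and slope $1$ at the point $2$. Therefore
$$
\frac1N\log\det(\lambda_j-W)\le\chi_j\lambda_j-\frac32-\log\chi_j+o(1).
$$

{\bf Step 3:} Multiply the bounds \eqref{onestep} in the order \eqref{order}. The gradient terms form the second factor of \eqref{Q}. By the independence of \eqref{vectors}, the expectation of this factor is at most $(\tau^{2(k+n)}/\prod_jA_j)^{(N-k-n)/2}$. To produce the first factor, write
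$$
\Lambda_j(H)=\theta_j\Lambda_j(H)+(1-\theta_j)\bigl(2+\gamma_jJ_j+\Lambda_j(F)\bigr).
$$
The expectation of the first factor is given by \eqref{var}. The powers of $\tau$ cancel, and each $u_i$ contributes $\frac12-1+\frac12=0$ to the exponent. So the density of $\M$ with respect to $\Q_\omega\,d\omega$ is at most
$$
\exp N\Bigl(-\mathcal E+\sum_j(1-\theta_j)\Lambda_j(F)+\sum_j\kappa_j+o(1)\Bigr),
$$
where
$$
\kappa_j=\frac12\log\frac{\delta_j}{\chi_j^2A_j}+1-\theta_j(2+\gamma_jJ_j)+\frac{\theta_j^2}2(2+\varepsilon_j+\gamma_jI_j).
$$
Using $\log(\chi_{j-1}/\chi_j)=\gamma_j\int_{q_{j-1}}^{q_j}\ell_j^{-1}$, we obtain the identity
$$
\kappa_j=\frac{\varepsilon_j}{2+\varepsilon_j}-\frac12\log(1+\varepsilon_j)+\frac{\gamma_j}2\int_{q_{j-1}}^{q_j}\ell_j\Bigl(\frac1{\ell_j}-\frac{\theta_j}\chi\Bigr)^2.
$$
The first two terms add up to $O(|\varepsilon_j|^3)$ and the last is $O(\delta_j^5)$. This completes the proof.
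\end{proof}

\section{Control of the energy along a chain}

In this section $n=0$, the partition is uniform with $\delta_j=\delta=1/k$, and we refer to frames as chains. The upper bounds in our main theorems follow from the next statement.

\begin{proposition}\label{chain}
Let $\eta>0$ be small and $k\ge\eta^{-2}$. With probability at least $1-e^{-\eta N}$, the event $\mathcal R$ holds and every admissible chain with $d_k\le3\eta$ satisfies
$$
\max_{0\le j\le k}d_j\le C\eta^{4/5}.
$$
\end{proposition}

\begin{proof}[\bf Proof of Theorem \ref{thm1}$(i)$ and of the upper bound in Theorem \ref{thm2}]
We work on the event of Proposition \ref{chain}. Let $\sigma\in\Sp$ satisfy $H(\sigma)\ge\max_{\Sp}H-2\eta$, and let $g$ be the Gaussian vector attached to $x_k$. The component of $\sigma$ in the open set
$$
\{x\in\Sp:H(x)+\tau g\cdot x>H(\sigma)-3\tau\}
$$
contains a local maximum $x_k$ of $H(x)+\tau g\cdot x$. This point is joined to $\sigma$ by a path on which $F\ge F(\sigma)-5\tau\ge F^*-3\eta$, where we used Lemma \ref{lift}. Extend $x_k$ to an admissible chain by taking global maximizers. By Proposition \ref{chain} and (R1), we have $F\ge F^*-C\eta^{4/5}$ on the polygon through $x_k,\ldots,x_0=0$.

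Any two such points $\sigma$ are thus joined through the origin. By Lemma \ref{lift}, they are also joined by a path in $\Sp$ on which $F\ge F^*-C\eta^{4/5}$. Since $F^*\ge0$ and $\max_{\Sp}F\le\eta$ with overwhelming probability, Theorem \ref{thm1}$(i)$ follows. Taking the two ground states and $\eta=cD^{5/4}$ gives the upper bound in Theorem \ref{thm2}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{chain}]
{\bf Step 1:} Let $\tilde H=H-\mu$ and $z_j=v_j\cdot\nabla\tilde H(x_j)/\delta$. Set $j_0=\lceil\sqrt k\rceil$ and define
\begin{align*}
U_j&=\tilde H(x_j)-\tilde H(x_{j-1})-\delta z_j,\\
Y_j&=\frac1{q_{j-1}}\Bigl(x_{j-1}\cdot\bigl(\nabla\tilde H(x_j)-\nabla\tilde H(x_{j-1})\bigr)-\delta z_j\Bigr),\qquad j>j_0,\\
\mathcal A&=\bigl(x_k\cdot\nabla\tilde H(x_k)\bigr)^2+\sum_j\frac{U_j^2}{\delta^2}+\sum_{j>j_0}\frac{Y_j^2}\delta.
\end{align*}
Let $a_{j,p,l}$ be the coefficient of $t^l$ in the degree $p$ part of $\tilde H$, evaluated at $x_{j-1}+tv_j$. Under $\Q_\omega$, the coefficients with $l\ge1$ are independent centered Gaussians with variances $c_p\binom plq_{j-1}^{p-l}\delta^l/N$. We have
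$$
U_j=\sum_p\sum_{l\ge1}(1-l)a_{j,p,l},\qquad q_{j-1}Y_j=\sum_p\sum_{l\ge1}(p-2l)a_{j,p,l}.
$$
The terms with $l=1$ are absent from the first sum, and the term $(p,l)=(2,1)$ is absent from the second. Since $q_{j-1}^2\ge\delta$ for $j>j_0$, it follows that
$$
N\,{\rm Var}\,U_j\le C\delta^2,\qquad N\,{\rm Var}\,Y_j\le C\,\frac{q_{j-1}^3\delta+\delta^2}{q_{j-1}^2}\le C\delta.
$$
Each of the families $(U_j)$ and $(Y_j)$ is independent, so H\"older's inequality gives $\e_{\Q_\omega}e^{cN\mathcal A}\le C^k$. By Proposition \ref{dom},
$$
\M(\mathcal E+c\mathcal A>3\eta)\le\exp N\bigl(-3\eta+C\delta+o(1)\bigr)\le e^{-2\eta N}.
$$
Hence, with probability at least $1-e^{-\eta N}$, the event $\mathcal R$ holds and all admissible chains satisfy $\mathcal E+c\mathcal A\le3\eta$. Assumption \eqref{A} gives $\gamma_{j+1}-\gamma_j\ge c\delta$. If $d_k\le3\eta$, then \eqref{abel} yields
\begin{equation}\label{sumrule}
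\delta\sum_{j=1}^kd_j+\mathcal A\le C\eta.
\end{equation}

{\bf Step 2:} We show that $z_j$ is H\"older continuous. By \eqref{radial} and Lemma \ref{planted}$(i)$, we have $x_i\cdot\nabla\tilde H(x_j)=q_iz_j+o(1)$ for $i\le j$. Therefore $Y_j=\hat Y_j+o(1)$, where
\begin{equation}\label{Yhat}
\hat Y_j=z_j-z_{j-1}-\frac{z_j}{j-1}=(j-2)\Bigl(\frac{z_j}{j-1}-\frac{z_{j-1}}{j-2}\Bigr).
\end{equation}
By \eqref{sumrule}, $z_k^2\le C\eta$ and $\sum_{j>j_0}\hat Y_j^2\le C\eta\delta$. Summing the second expression in \eqref{Yhat} and using the Cauchy-Schwarz inequality, we get for $i\ge j_0$,
$$
\frac{|z_i|}{i-1}\le\frac{|z_k|}{k-1}+C\sqrt{\frac{\eta\delta}i},\qquad\mbox{so that}\qquad|z_i|\le C\sqrt{\eta q_i}.
$$
Inserting this in the first expression gives
\begin{equation}\label{holder}
|z_j-z_i|\le C\sqrt{\eta(q_j-q_i)},\qquad j_0\le i\le j\le k.
\end{equation}

{\bf Step 3:} By Lemma \ref{planted}$(i)$, $d_{j-1}-d_j=\delta z_j+U_j+O(\delta^3)$, and by \eqref{sumrule}, $\sum_j|U_j|\le C\sqrt\delta\le C\eta$. Let $L=\eta^{1/5}$ and take any $\lceil kL\rceil$ consecutive indices in $[j_0,k]$. By \eqref{holder}, on these indices $d_j$ differs from an affine function of $j$ by at most $C\sqrt\eta L^{3/2}+C\eta$. The maximum modulus of an affine function on such a range is at most $C$ times its average modulus. Together with \eqref{sumrule}, this gives
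$$
d_j\le C\Bigl(\frac\eta L+\sqrt\eta L^{3/2}+\eta\Bigr)\le C\eta^{4/5},\qquad j_0\le j\le k.
$$
For $j<j_0$, the bound $|F(x)|\le C|x|^2$ gives $|d_j-d_{j_0}|\le C\sqrt\delta\le C\eta$.
\end{proof}

\section{Establishing energy barriers}\label{sec5}

We now prove the lower bounds. Let $n$ be large and $L=1/n$. Take $q_{k-1}=1-L$, and divide $[0,1-L]$ into equal intervals of length $\delta\le L^6$. Let $\omega$ be the admissible frame obtained by taking the global maximizer at each stage of \eqref{order}. It is almost surely unique, since each maximum is a convex, and thus almost everywhere differentiable, function of the corresponding $g$. Write
$$
\sigma=x_k,\qquad v=v_k,\qquad\omega_0=(\sigma,x_{k-1},u_1,\ldots,u_n),\qquad T(y)=\sum_{i=1}^n(y\cdot u_i)^2.
$$
Let $r_0\le1/10$ be the constant of Lemma \ref{chaos} below, which depends only on $\xi$. Our well will be dug along the boundary of
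$$
\mathcal U=\bigl\{y\in\Sp:|y-\sigma|<r_0,\ y\cdot v>L/2\bigr\}.
$$
This set contains all points of $\Sp$ at distance less than $\sqrt L/2$ from $\sigma$.

\subsection{The landscape around the ground state}

Denote by $H^{(2)}$ the quadratic part of $H$.

\begin{proposition}\label{good}
There is $c_*\in(0,1)$, depending only on $\xi$, such that for small $L$ the following hold with overwhelming probability.
\begin{itemize}
\item[{\rm(P1)}] $F\le L^7$ on $\Sp$ and $F(\sigma)\ge-L^7$.
\item[{\rm(P2)}] $\sum_iH^{(2)}(u_i)\ge-CL^2$ and $H^{(2)}(\sigma)\le C$.
\item[{\rm(P3)}] If $y\in\Sp$ is at distance at least $r_0$ from $\pm\sigma$, $F(y)\ge-L^3$ and $T(y)\le L$, then $T(y)\le L^2$.
\item[{\rm(P4)}] If $y\in\partial\mathcal U$ and $F(y)\ge-L^3$, then $T(y)\ge c_*L$.
\end{itemize}
\end{proposition}

We call a pair $(H,\omega_0)$ {\it good} if it has these four properties.

\begin{proof}
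{\bf Step 1:} We compare the law of $(H,\omega)$ with the planted measure. By Lemmas \ref{reg} and \ref{lift}, with overwhelming probability,
\begin{equation}\label{top}
F^*=o(1),\qquad F(\sigma)=o(1),\qquad|\nabla F(\sigma)|=o(1).
\end{equation}
This gives (P1), and $\mathcal E\ge-o(1)$ by \eqref{abel}.

Apply Proposition \ref{chain} with $\eta=L^{10}$, with a uniform partition that contains $1-L$, and with the same Gaussian vector attached to the first entry. Extend $\sigma$ to an admissible chain for that partition. Its point at level $1-L$ lies on the sphere over which $x_{k-1}$ is a maximizer. Hence $F(x_{k-1})\ge-CL^8$, and $|\nabla F(x_{k-1})|\le CL^4$ by \eqref{grad}. It follows that $|\Lambda_k(F)|\le CL^3$. By Proposition \ref{dom}, the law of $(H,\omega)$, restricted to an event of overwhelming probability, is at most
\begin{equation}\label{transfer}
e^{C_0L^5N}\,\Q_\omega(dH)\,d\omega,
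\end{equation}
where $C_0$ depends only on $\xi$. We may therefore discard any fixed number of events of $\Q_\omega$-probability at most $e^{-2C_0L^5N}$.

Under $\Q_\omega$, the sum $\sum_iH^{(2)}(u_i)$ is Gaussian with variance $c_2/(LN)$, and it is centered by Lemma \ref{planted}$(i)$. Together with (R1), this proves (P2).

{\bf Step 2:} We bound $F$ on every slice. For $y\in\Sp$, write $r=y\cdot\sigma$, $s=y\cdot v=\sqrt Ly_k$, $\bar\chi=\chi(\rho)$ and $\rho_j=\sum_{i\le j}y_i^2$. With $\tilde H=H-\mu$, let
$$
\Xi(y)=\tilde H(y)-\tilde H(\sigma)-\nabla\tilde H(\sigma)\cdot(y-\sigma).
$$
By Taylor's formula, $N\,{\rm Var}\,\Xi(y)\le C|y-\sigma|^4\le C(1-r)^2$ under $\Q_\omega$. Since $\e_{\Q_\omega}|\Pi\nabla\tilde H(\sigma)|\le\tau$, the expected maximum of $\Xi$ on a slice also obeys the bound in Lemma \ref{planted}$(iii)$. By Gaussian concentration, the maximum exceeds its expectation by $CL^{5/2}(1-r)$ with probability at most $e^{-2C_0L^5N}$.

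We discard these events for a sufficiently fine finite net of slices, and pass to all slices by (R1) and continuity. By \eqref{top} and Lemma \ref{planted}$(i)$, we have $\tilde H(\sigma)=O(L^3)$ and $|\nabla\tilde H(\sigma)|=o(1)$. Inserting Lemma \ref{planted}$(ii)$ and completing the squares, we find that with overwhelming probability, for all $y\in\Sp$,
\begin{equation}\label{squares}
F(y)\le\frac1{2\bar\chi}\Bigl(\int_0^\rho\Bigl(1-\frac{\bar\chi}\chi\Bigr)^2-\sum_{j=1}^k(y_j-\bar\chi\phi_j)^2-\mathcal K\Bigr)+C\bigl(L^3+|s|^3+L^{5/2}(1-r)\bigr).
\end{equation}
Here
$$
\mathcal K=(w_1-\bar\chi\psi_1)^2+\sum_{i<n}(w_{i+1}-\alpha w_i)^2,\qquad\alpha=\bar\chi\chi(1)\xi''(r).
$$

Since $r_{j-1}^2\le q_{j-1}\rho_{j-1}$, the Cauchy-Schwarz inequality gives $\xi''(r_{j-1})^2\le\xi''(q_{j-1})\xi''(\rho_{j-1})$. So for $j<k$,
$$
|\phi_j|\le|y_j|\Bigl(\frac1{\chi(\rho_{j-1})}+C\sqrt\delta\Bigr).
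$$
The function $1-\bar\chi/\chi$ is nonnegative and decreasing on $[0,\rho]$, and $\sqrt\delta\le L^3$. Therefore
$$
(y_j-\bar\chi\phi_j)^2\ge\int_{\rho_{j-1}}^{\rho_j}\Bigl(1-\frac{\bar\chi}\chi\Bigr)^2-CL^3y_j^2,\qquad j<k,
$$
and \eqref{squares} reduces to
\begin{equation}\label{main}
F(y)\le\frac1{2\bar\chi}\Bigl(\int_{\rho_{k-1}}^\rho\Bigl(1-\frac{\bar\chi}\chi\Bigr)^2-(y_k-\bar\chi\phi_k)^2-\mathcal K\Bigr)+C\bigl(L^3+|s|^3+L^{5/2}(1-r)\bigr).
\end{equation}

We record two more estimates. First,
\begin{equation}\label{phik}
\phi_k=y_k\bigl(\chi(1)\xi''(r)+O(L+|s|)\bigr).
\end{equation}
Second, Lagrange's identity gives $\xi''(1)\xi''(r^2)-\xi''(r)^2\ge24c_2c_4(1-r^2)^2$. As $\rho\ge r^2$, this implies
\begin{equation}\label{gap}
\chi(1)\xi''(r)\le\frac1{\chi(r^2)}-c(1-r^2)^2,\qquad0<\alpha\le1-c(1-r^2)^2.
\end{equation}

{\bf Step 3:} Let $y$ satisfy the hypotheses of (P3). Then $1-r^2\ge c$ and $\rho_{k-1}\ge(r-s)^2\ge r^2-2\sqrt L$. By \eqref{phik} and \eqref{gap}, we have $|\phi_k|\le|y_k|(1/\chi(\rho_{k-1})-c)$, and hence
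$$
(y_k-\bar\chi\phi_k)^2\ge\int_{\rho_{k-1}}^{\rho_k}\Bigl(1-\frac{\bar\chi}\chi\Bigr)^2+cy_k^2.
$$
The integral from $\rho_k$ to $\rho$ is at most $CT^3\le CL^3$, and $|s|^3\le L^{3/2}y_k^2$. So \eqref{main} and $F(y)\ge-L^3$ give
\begin{equation}\label{far}
y_k^2+\mathcal K\le CL^{5/2}.
\end{equation}
By \eqref{beta} and Taylor's formula, $|\psi_1|\le C|s|(|s|+L)/L\le C|y_k|$. The triangle inequality in $\mathbb R^n$ gives $(1-\alpha)\sqrt T\le\sqrt{\mathcal K}+\bar\chi|\psi_1|$. Since $1-\alpha\ge c$, we conclude that $T\le CL^{5/2}\le L^2$. This proves (P3).

{\bf Step 4:} Let $y\in\partial\mathcal U$ satisfy $F(y)\ge-L^3$. To prove (P4), we may assume that $T\le L$. Since $y_k^2\ge L/4$, the bound \eqref{far} rules out $|y-\sigma|=r_0$. Hence $s=L/2$ and $y_k^2=L/4$.

The integral in \eqref{main} is now at most $CL^3$. By \eqref{phik}, $y_k-\bar\chi\phi_k=y_k(1-\alpha+O(L))$. By \eqref{gap} and $r\ge0$, we have $1-r\le C\sqrt{1-\alpha}$. Thus \eqref{main} implies
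$$
L(1-\alpha)^2+\mathcal K\le CL^3+CL^{5/2}\sqrt{1-\alpha},
$$
and so
$$
1-\alpha\le CL,\qquad\mathcal K\le CL^3,\qquad1-r\le C\sqrt L.
$$
Taylor's formula now gives
$$
\beta\psi_1=\frac{\xi'''(1)}2s(s-L)+O(L^{5/2})=-\frac{\xi'''(1)}8L^2+O(L^{5/2}).
$$
Therefore $|\psi_1|\ge cL$, and $|w_1|\ge\bar\chi|\psi_1|-\sqrt{\mathcal K}\ge cL$. On the other hand,
$$
\sum_{i<n}(w_{i+1}-w_i)^2\le2\mathcal K+2(1-\alpha)^2T\le CL^3.
$$
Some index $i$ has $w_i^2\le T/n=LT$. Telescoping $w_1^2-w_i^2$ and using the Cauchy-Schwarz inequality, we obtain
$$
cL^2\le w_1^2\le LT+CL^{3/2}\sqrt T.
$$
This forces $T\ge c_*L$.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm2}}

Consider the bijection
$$
\mathcal S(H,\omega_0)=(H-L^3T,\omega_0),
$$
which changes only the quadratic part of the disorder.

\begin{lemma}\label{surgery}
There is $C_1$, depending only on $\xi$, such that for every measurable set $A$ of good pairs,
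$$
\p\bigl((H,\omega_0)\in\mathcal S(A)\bigr)\ge e^{-C_1L^5N}\,\p\bigl((H,\omega_0)\in A\bigr).
$$
\end{lemma}

\begin{proof}
The conditional density of $\omega_0$ given $H$ is a product of factors of the form \eqref{area}, with global maxima. We check that no factor decreases when $H$ is replaced by $H-L^3T$. The function $T$ is nonnegative and convex, and it vanishes with its gradient at $\sigma$ and $x_{k-1}$. For these two entries, $G$ is unchanged, while the indicator and the determinant can only increase. The vector $b_1$ is unchanged, and $b_{i+1}$ changes by a multiple of $u_i$, which is orthogonal to the sphere of $u_{i+1}$. So the factors for the $u_i$ are unchanged.

For fixed $\omega_0$, the map $\mathcal S$ translates the Gaussian matrix $(g_{i_1,i_2})$ by $-\sqrt{N/c_2}\,L^3\sum_iu_iu_i^{\top}$. This multiplies its density by
$$
\exp\frac N{c_2}\Bigl(L^3\sum_iH^{(2)}(u_i)-\frac{L^5}2\Bigr),
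$$
which is at least $e^{-C_1L^5N}$ by (P2).
\end{proof}

\begin{proof}[\bf Proof of the lower bound in Theorem \ref{thm2}]
For a good pair, (P1) and (P4) give $F-L^3T\le-c_*L^4/2$ on $\partial\mathcal U$. By Proposition \ref{good} and Lemma \ref{surgery}, with probability at least $e^{-C_1L^5N}/2$ the pair $(H,\sigma)$ has the following properties: (P1) holds, $H^{(2)}(\sigma)\le C$, and every path in $\Sp$ from $\{|y-\sigma|\le2L\}$ to $\{|y-\sigma|\ge r_0\}$ meets $\{F\le-c_*L^4/2\}$.

The point $\sigma$ maximizes a small perturbation of $H$, so it remains to bring the true ground state into the well. To do this, add $L^5(y\cdot\sigma)^2$ to $H$. On $\Sp$, this equals a constant minus $L^5|y-(y\cdot\sigma)\sigma|^2$. As in Lemma \ref{surgery}, the conditional density of $\sigma$ does not decrease, and the Gaussian density is multiplied by at least $e^{-CL^5N}$.

By (P1), a global maximizer $y$ of the new field satisfies $1-(y\cdot\sigma)^2\le2L^2$ and $F(y)\ge0$. So one of the two ground states lies within $2L$ of $\sigma$. Every path from it to its antipode contains a point with $F\le-c_*L^4/2+L^5$. Hence
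$$
\p\bigl(B_N(\sigma^*,-\sigma^*)\ge c_*L^4N/4\bigr)\ge e^{-CL^5N}.
$$
Taking the largest $n$ with $c_*n^{-4}/4\ge D$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}$(ii)$}

Let $H'$ be an independent copy of $H$. By a {\it cap} we mean the set of points of $\Sp$ within distance $2r_0$ of a given point of $\Sp$. We need a form of chaos in disorder whose rate is linear in the variance of the perturbation.

\begin{lemma}\label{chaos}
There are $r_0\in(0,1/10]$ and $b,b'>0$, depending only on $\xi$, with the following property. For each $t\in(0,1)$, with overwhelming probability, $H$ is such that every cap $\mathcal C$ satisfies
\begin{equation}\label{cap}
\p\Bigl(\max_{\mathcal C}\bigl(\sqrt{1-t}\,H+\sqrt t\,H'\bigr)\ge\ME-bt\Bigm|H\Bigr)\le e^{-b'tN}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\chi$ is strictly decreasing, $\xi'(1)\chi(1)<\int_0^1\xi''\chi=\ME$. We can therefore choose $\xi_0(s)=as^P$, with $P$ large and even, such that $\xi_0'(1)>\xi'(1)$ and $\int_0^1\xi_0''\chi=\ME-8b$ for some $b>0$. Choose $r_0$ so that $\xi_0(1)-\xi_0(x\cdot y)\ge\xi(1)-\xi(x\cdot y)$ whenever $x$ and $y$ lie in a common cap.

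Let $H_0$ be an independent field with mixture $\xi_0$, and set
$$
\Phi(H)=\e\Bigl[\max_{\Sp}\bigl(\sqrt{1-t}\,H+\sqrt t\,H_0\bigr)\Bigm|H\Bigr].
$$
Theorem \ref{CSB} with $f=\chi$ gives $\lim\e\Phi(H)\le\ME-4bt$. By concentration, $\Phi(H)\le\ME-3bt$ with overwhelming probability. By the Sudakov-Fernique inequality, the conditional expectation of the maximum in \eqref{cap} is at most $\Phi(H)$ for every cap. Concentration in $H'$ gives \eqref{cap} with $b'=2b^2/\xi(1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}$(ii)$]
Set
$$
t=\frac{C_1+2}{b'}L^5,\qquad D=\frac{c_*L^4}8,\qquad X=\sqrt{1-t}\,H+\sqrt t\,H',\qquad X'=\sqrt{1-t}\,H'-\sqrt t\,H.
$$
Then $X$ and $X'$ are independent copies of $H$. In this proof, $\omega_0$ is constructed from $X$. For a field $Z$ on $\Sp$, write $F_Z=Z-\ME$.

{\bf Step 1:} Call a triple $(H,H',\omega_0)$ {\it good} if $(X,\omega_0)$ is a good pair, $H$ satisfies \eqref{cap} for all caps, and $H^2+H'^2\le(\ME+t)^2$ on $\Sp$. The last condition follows from concentration applied to $H\cos\vartheta+H'\sin\vartheta$ for a finite net of angles $\vartheta$. So the triple is good with overwhelming probability.

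For a point $z$ in a planar disc of radius $R$ and a unit vector $a$,
$$
R-z\cdot a=\frac{|Ra-z|^2+R^2-|z|^2}{2R}.
$$
It follows that $R-z\cdot a'\le2(R-z\cdot a)+R|a-a'|^2$ for any unit vector $a'$. Applying this to $z=(H(y),H'(y))$, we see that a good triple satisfies, on $\Sp$,
\begin{equation}\label{disc}
F_H\le t,\qquad F_X\ge2F_H-Ct,\qquad F_H\ge2F_X-Ct.
\end{equation}
In particular, (P1) gives $F_H(\sigma)\ge-C_2L^5$ for a constant $C_2$ depending only on $\xi$.

We say that $y\in\Sp$ is a {\it trap} for $H$ if $F_H(y)\ge-C_2L^5$ and every point of the component of $y$ in $\{F_H>-D\}$ is at distance less than $r_0$ from $y$.

{\bf Step 2:} Extend $\mathcal S$ to triples by applying it to $(X,\omega_0)$ and keeping $X'$ fixed. This replaces $H$ by $H-\lambda T$, where $\lambda=\sqrt{1-t}\,L^3$. Consider two good triples, whose data we mark with the subscripts $1$ and $2$. Suppose that
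\begin{equation}\label{same}
H_1-\lambda T_1=H_2-\lambda T_2
\end{equation}
and that $\sigma_2$ is at distance at least $2r_0$ from $\pm\sigma_1$. We claim that $\sigma_2$ is a trap for $H_1$.

Since $T_2(\sigma_2)=0$, we have $F_{H_1}(\sigma_2)=F_{H_2}(\sigma_2)+\lambda T_1(\sigma_2)$. This gives $F_{H_1}(\sigma_2)\ge-C_2L^5$ and, by \eqref{disc}, $T_1(\sigma_2)\le CL^2\le L$.

Take a path that starts at $\sigma_2$ and stays both in $\{F_{H_1}>-D\}$ and in the closure of $\mathcal U_2$. It remains at distance at least $r_0$ from $\pm\sigma_1$, and $F_{X_1}\ge-L^3$ along it by \eqref{disc}. By (P3), $T_1$ takes no value in $(L^2,L]$ on the path. By continuity, $T_1\le L^2$ on the whole path. Then \eqref{same} gives, along the path,
$$
t\ge F_{H_2}\ge-D-L^5+\lambda T_2.
$$
Hence $T_2<c_*L$ there, and $F_{X_2}\ge-L^3$ by \eqref{disc}. By (P4), the path never reaches $\partial\mathcal U_2$. The component of $\sigma_2$ is therefore contained in $\mathcal U_2$, which proves the claim.

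{\bf Step 3:} Let $m=\lceil e^{L^5N}\rceil$. Let $A$ be the set of good triples for which all traps of $H$ can be covered by $m$ caps. We bound the conditional probability of $\mathcal S(A)$, given that the first field of the triple equals $\hat H$.

If no element of $\mathcal S(A)$ has first field $\hat H$, this probability is zero. Otherwise, fix such an element and mark its preimage with the subscript $1$, so that $\hat H=H_1-\lambda T_1\le H_1$. Take $m$ caps that cover the traps of $H_1$, together with the two caps centered at $\pm\sigma_1$. By Step 2, for every $(\hat H,\hat H',\omega_0)\in\mathcal S(A)$, the point $\sigma$ of $\omega_0$ lies in one of these $m+2$ caps. Since $\mathcal S$ does not change $X(\sigma)$, property (P1) also gives
$$
\sqrt{1-t}\,H_1(\sigma)+\sqrt t\,\hat H'(\sigma)\ge\sqrt{1-t}\,\hat H(\sigma)+\sqrt t\,\hat H'(\sigma)\ge\ME-L^7\ge\ME-bt.
$$
By \eqref{cap} for $H_1$, the set of such $\hat H'$ has probability at most $(m+2)e^{-b'tN}$. Integrating over $\hat H$ and applying Lemma \ref{surgery} conditionally on $X'$, we obtain
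$$
\p(A)\le e^{C_1L^5N}\,\p(\mathcal S(A))\le(m+2)e^{-2L^5N}\le4e^{-L^5N}.
$$

{\bf Step 4:} By Steps 1 and 3, with overwhelming probability the traps of $H$ cannot be covered by $m$ caps. There are then at least $m$ traps at mutual distances larger than $2r_0$. They lie in distinct components of $\{F_H>-D\}$, each of diameter at most $2r_0\le1/5$. Given a small $\eta$, take the smallest $n$ with $C_2n^{-5}<\eta$. Then every trap has $F_H>-\eta$, while $L^5\ge c\eta$ and $D\ge c\eta^{4/5}$. This completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} T. Aspelmeier and M. A. Moore. Free energy barriers in the Sherrington-Kirkpatrick model. arXiv:2111.06753.

\bibitem{ABC} A. Auffinger, G. Ben Arous and J. \v{C}ern\'y. Random matrices and complexity of spin glasses. {\it Comm. Pure Appl. Math.} 66 (2013).

\bibitem{AC} A. Auffinger and W.-K. Chen. On the energy landscape of spherical spin glasses. arXiv:1702.08906.

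\bibitem{BG} G. Ben Arous and A. Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. {\it Probab. Theory Related Fields} 108 (1997).

\bibitem{BSZ} G. Ben Arous, E. Subag and O. Zeitouni. Geometry and temperature chaos in mixed spherical spin glasses at low temperature: the perturbative regime. {\it Comm. Pure Appl. Math.} 73 (2020).

\bibitem{Bo} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model. {\it Comm. Math. Phys.} 325 (2014).

\bibitem{BK} A. Bovier and I. Kurkova. Derrida's generalized random energy models 2: models with continuous hierarchies. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 40 (2004).

\bibitem{CHL} W.-K. Chen, M. Handschy and G. Lerman. On the energy landscape of the mixed even $p$-spin model. arXiv:1609.04368.

\bibitem{CS} W.-K. Chen and A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. {\it Comm. Math. Phys.} 350 (2017). arXiv:1512.08492.

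\bibitem{CK} L. F. Cugliandolo and J. Kurchan. On the out-of-equilibrium relaxation of the Sherrington-Kirkpatrick model. {\it J. Phys. A} 27 (1994).

\bibitem{DS} A. Dembo and E. Subag. Disordered Gibbs measures and Gaussian conditioning. arXiv:2409.19453.

\bibitem{HS} B. Huang and M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495.

\bibitem{JT} A. Jagannath and I. Tobasco. Low temperature asymptotics of spherical mean field spin glasses. {\it Comm. Math. Phys.} 352 (2017).

\bibitem{KD} J. Kent-Dobias. Arrangement of nearby minima and saddles in the mixed spherical energy landscapes. {\it SciPost Phys.} 16 (2024).

\bibitem{O1} OpenAI. Stretched-exponential barriers for typical SK initial states. Preprint, github.com/openai/math, 2026.

\bibitem{O2} OpenAI. A typical-start upper bound for low-temperature SK Glauber dynamics. Preprint, github.com/openai/math, 2026.

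\bibitem{Se1} M. Sellke. On marginal stability in low temperature spherical spin glasses. arXiv:2409.15728.

\bibitem{Se2} M. Sellke. Exponentially slow mixing of the low temperature SK model. arXiv:2511.22621.

\bibitem{Su1} E. Subag. Following the ground states of full-RSB spherical spin glasses. {\it Comm. Pure Appl. Math.} 74 (2021). Statement numbers refer to arXiv:1812.04588.

\bibitem{Su2} E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576.

\end{thebibliography}

\end{document}
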